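\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\def\Mb{{\mathbf M}}
\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Ac{{\mathcal A}}
\def\Bc{{\mathcal B}}
\def\Fc{{\mathcal F}}
\def\one{{\mathbf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[Randomised approximation with independent variables]{Randomised Approximation with Independent Variables: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a square integrable $m$-dimensional random variable and $\Ac$ a sub $\sigma$-algebra, and suppose that some uniform variable is independent of $\Ac\vee\sigma(X)$. We give a short proof of the theorem of Delbaen and Majumdar that $X$ has a best $L^2$ approximation independent of $\Ac$, whose distribution can be any Wasserstein barycentre of the conditional distributions of $X$. It needs no selection theorem and no theorem of transport theory. If the uniform variable is only independent of $\Ac$, as in the original wording, we show that the statement is true for $m=1$ and false for $m\ge2$.
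\end{abstract}
\maketitle

\section{Notation and Preliminaries}

Fix a probability space $(\Omega,\Fc,\Pr)$, a $\sigma$-algebra $\Ac\subset\Fc$ and a random variable $X\colon\Omega\to\Rr^m$ with $\Vert X\Vert^2=\Er[|X|^2]<\infty$. Here $|\cdot|$ is the Euclidean norm. We look for a random variable $Y$ that is nearest to $X$ among those independent of $\Ac$. Throughout, ``uniform'' means uniformly distributed on $(0,1)$.

Delbaen and Majumdar \cite{DM} came to this question from the removal of bias in machine learning. Their Theorem 7 (we refer to the arXiv version) asserts that $Y$ exists and can be given the distribution $\nu_0$, where $\nu_0$ is a Wasserstein barycentre of the conditional distributions of $X$ given $\Ac$. For barycentres see \cite{AC,LL}. Their role in fair regression with finitely many groups was shown in \cite{Chzhen,LLR}, and a vector form of the connection also appears in \cite{Ercan}.

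The proof in \cite{DM} shows that the optimal transport plans have a closed graph with compact sections, and selects from it by Novikov's theorem. It obtains $\nu_0$ by a separate argument, disintegrates the selected plans measurably in a parameter, and applies the Blackwell--Dubins theorem. Selection of optimal plans, \cite[Corollary 5.22]{V2}, is also the usual tool in conditional transport, see for instance \cite{HHT}.

We select no optimal plan. We regard the conditional distribution $S$ of $X$ as an ordinary random variable and construct the joint distribution of $(S,X,Y)$ as a weak limit. Before the limit, neither the cost nor the distribution of $X$ has to be exact, so countably many plans suffice. The limit gives $\nu_0$ and $Y$ together. It makes $Y$ independent of $S$, and this is enough because $S$ contains all that $\Ac$ says about $X$.

The ingredients are known. Passing to a limit of joint distributions and then randomising is the method of Young measures, \cite{Balder}. A conditional distribution serves as an extra coordinate in Aldous's extended weak convergence and in weak transport, \cite{BBP}. Our contribution is their combination into the argument below.

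The hypothesis under which we work is
\begin{equation}\tag{H}
\text{there is a uniform variable $U$ independent of }\Ac\vee\sigma(X).
\end{equation}
It always holds after replacing $\Omega$ by $\Omega\times(0,1)$. The wording in \cite{DM}, repeated in \cite{DM2}, only asks that $U$ be independent of $\Ac$. The proof there nevertheless uses (H): to conclude that the constructed variable has distribution $\nu_0$, it treats the conditional distribution of $(X,U)$ as a product. Section 5 shows that with the weaker wording the theorem is false for every $m\ge2$, and proves it in the remaining case $m=1$.

We use the following textbook facts, see \cite[Chapters 4, 6 and 16]{Kal} and \cite[Section 17.E]{Kec}.
\begin{enumerate}
\item[(F1)] An $\Rr^k$-valued variable $Z$ has a conditional distribution given any sub $\sigma$-algebra $\Bc$. This is an almost surely unique $\Bc$-measurable probability kernel $K$ with $\Er[g(\cdot,Z)\mid\Bc]=\int g(\cdot,z)\,K(\cdot,dz)$ for all $g\ge0$ that are measurable for the product of $\Bc$ and the Borel sets.
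\item[(F2)] On a Polish space, a weakly convergent sequence of probabilities is tight, and a tight sequence has a weakly convergent subsequence (Prohorov). If $Q_n\to Q$ weakly and $g\ge0$ is continuous, then $\int g\,dQ\le\liminf\int g\,dQ_n$.
\item[(F3)] The set $\Mb$ of probabilities on $\Rr^m$ is Polish for weak convergence. Its Borel sets are generated by the maps $\mu\mapsto\mu(B)$.
\end{enumerate}
Let $d$ be a metric for this topology, and let $S\colon\Omega\to\Mb$ be the conditional distribution of $X$ given $\Ac$. Then $S$ is $\Ac$-measurable and, for bounded Borel $g$,
\begin{equation}\label{cond}
\Er[g(S,X)\mid\Ac]=\int g(S,x)\,S(dx).
\end{equation}

\section{Realising a Joint Distribution}

The first lemma is the standard transfer lemma, \cite[Theorem 6.10]{Kal}. We include its proof, which is the quantile transform.

\begin{lemma}\label{transfer}
Let $T$ take values in a Polish space $E$ and let $U$ be uniform and independent of $T$. Let $Q$ be a probability on $E\times\Rr^m$ whose first marginal is the distribution of $T$. Then $(T,f(T,U))$ has distribution $Q$ for some Borel function $f\colon E\times(0,1)\to\Rr^m$.
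\end{lemma}
\begin{proof}
Suppose $m=1$. Let $F(t,\cdot)$ be the conditional distribution function, under $Q$, of the second coordinate given the first. Put $f(t,u)=\inf\{y\mid F(t,y)\ge u\}$. Then $f(t,u)\le y$ if and only if $u\le F(t,y)$. Hence $f$ is Borel and
$$
\Pr[T\in C,\ f(T,U)\le y]=\Er[\one_C(T)F(T,y)]=Q(C\times(-\infty,y]).
$$
For general $m$, identify $\Rr^m$ with $(0,1)^m$ and interlace decimal digits. This gives Borel maps $e\colon\Rr^m\to\Rr$ and $r\colon\Rr\to\Rr^m$ with $r(e(y))=y$. Apply the first case to the distribution of $(t,e(y))$ under $Q$, and compose the resulting function with $r$.
\end{proof}

\section{Almost Optimal Transport Plans}

A \emph{plan} is a probability $\gamma$ on $\Rr^m\times\Rr^m$. We write $\gamma'$ and $\gamma''$ for its marginals and $c(\gamma)=\int|x-y|^2\,d\gamma$ for its cost. For $\mu,\nu\in\Mb$ put
$$
W^2(\mu,\nu)=\inf\{c(\gamma)\mid\gamma'=\mu,\ \gamma''=\nu\},\qquad J(\nu)=\Er[W^2(S,\nu)].
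$$
The expectation is defined because the sets $\{\mu\mid W^2(\mu,\nu)\le a\}$ are closed. Indeed, if $\mu_n\to\mu$, then by (F2) plans with marginals $\mu_n,\nu$ and cost at most $a+1/n$ have a limit point with marginals $\mu,\nu$ and cost at most $a$.

Let $j=\inf_{\Mb}J$, so that $j\le J(\delta_0)=\Vert X\Vert^2$. A \emph{barycentre} is a measure $\nu_0$ with $J(\nu_0)=j$. We do not assume that one exists. Since $|y|^2\le2|x|^2+2|x-y|^2$, every $\nu$ with $J(\nu)<\infty$ has a finite second moment, so these are the same minimisers as in \cite{DM}.

The following lower bound and its proof are as in \cite[Theorem 5]{DM}.

\begin{lemma}\label{lower}
If $Z$ is independent of $\Ac$ and has distribution $\nu\in\Mb$, then $\Vert X-Z\Vert^2\ge J(\nu)$.
\end{lemma}
\begin{proof}
The conditional distribution $K$ of $(X,Z)$ given $\Ac$ is almost surely a plan with marginals $S$ and $\nu$. So $\Vert X-Z\Vert^2=\Er[c(K)]\ge J(\nu)$.
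\end{proof}

The next lemma takes the place of the selection theorem.

\begin{lemma}\label{plans}
Let $J(\nu)<\infty$ and $\varepsilon>0$. There is an $\Ac$-measurable random plan $\Gamma$, with countably many values, such that almost surely
$$
\Gamma''=\nu,\qquad d(\Gamma',S)<\varepsilon,\qquad c(\Gamma)<W^2(S,\nu)+\varepsilon.
$$
\end{lemma}
\begin{proof}
The set $D=\{(\gamma',c(\gamma))\mid\gamma''=\nu,\ c(\gamma)<\infty\}$ lies in the separable metric space $\Mb\times\Rr$. So there are plans $\gamma_1,\gamma_2,\dots$ with second marginal $\nu$ whose pairs $(\gamma_k',c(\gamma_k))$ are dense in $D$. Almost surely $W^2(S,\nu)<\infty$, and then by the definition of $W$ the open set
$$
\{(\mu,t)\mid d(\mu,S)<\varepsilon,\ t<W^2(S,\nu)+\varepsilon\}
$$
meets $D$. It therefore contains one of these pairs. For each $k$, the event that it contains the $k$-th pair is in $\Ac$. Let $\Gamma=\gamma_k$ for the first such $k$, and $\Gamma=\gamma_1$ on the null set where there is none.
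\end{proof}

\section{The Construction of the Best Approximation}

\begin{theorem}\label{main}
Suppose that {\rm(H)} holds. Then a barycentre exists. For every barycentre $\nu_0$ there is a random variable $Y\colon\Omega\to\Rr^m$, independent of $\Ac$ and with distribution $\nu_0$, such that
$$
\Vert X-Y\Vert^2=\inf\{\Vert X-Z\Vert^2\mid Z\text{ independent of }\Ac\}=J(\nu_0).
$$
\end{theorem}
\begin{proof}
Choose $\nu_n$ with $J(\nu_n)<\infty$ and $J(\nu_n)\to j$. Let $\Gamma_n$ be given by Lemma \ref{plans} for $\nu_n$ and $\varepsilon=1/n$. On $\Mb\times\Rr^m\times\Rr^m$, with coordinates $(s,x,y)$, define probabilities $Q_n$ by
$$
\int g\,dQ_n=\Er\left[\int g(S,x,y)\,\Gamma_n(dx,dy)\right].
$$
They have three properties.
\begin{enumerate}
\item[(a)] The distribution of $(s,x)$ converges to that of $(S,X)$. Indeed $\Gamma_n'\to S$ almost surely, so for bounded continuous $g$, dominated convergence and \eqref{cond} give $\Er[\int g(S,x)\,\Gamma_n'(dx)]\to\Er[g(S,X)]$.
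\item[(b)] The coordinate $y$ is independent of $s$ and has distribution $\nu_n$, because $\Gamma_n''=\nu_n$.
\item[(c)] $\int|x-y|^2\,dQ_n=\Er[c(\Gamma_n)]\le J(\nu_n)+1/n$.
\end{enumerate}
By (a) the distributions of $(s,x)$ are tight, and by (c) so are those of $y-x$. Hence a subsequence of $(Q_n)$ converges weakly to a probability $Q$. By (a) we may apply Lemma \ref{transfer} with $T=(S,X)$. It gives
$$
Y=f(S,X,U)\quad\text{such that $(S,X,Y)$ has distribution $Q$.}
$$
Property (b) passes to the limit, as one sees by integrating products of bounded continuous functions of $s$ and of $y$. So $Y$ is independent of $S$, and its distribution $\nu$ is the limit of $\nu_n$ along the subsequence. By (c) and (F2), $\Vert X-Y\Vert^2\le j$.

We now show that $Y$ is independent of all of $\Ac$. For a Borel set $B$ put $g(s,x)=\int_0^1\one_B(f(s,x,u))\,du$. By (H) and \eqref{cond},
$$
\Pr[Y\in B\mid\Ac]=\Er[g(S,X)\mid\Ac]=\int g(S,x)\,S(dx).
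$$
The right side is a Borel function of $S$. As $\sigma(S)\subset\Ac$, it equals $\Pr[Y\in B\mid S]$, which is the constant $\nu(B)$. This proves the independence.

Lemma \ref{lower} now gives $j\le J(\nu)\le\Vert X-Y\Vert^2\le j$. It also gives $\Vert X-Z\Vert^2\ge j$ for every $Z$ independent of $\Ac$. Thus $\nu$ is a barycentre and $Y$ is optimal. To obtain a prescribed barycentre $\nu_0$, start with $\nu_n=\nu_0$ for all $n$.
\end{proof}

\begin{remark}
For the existence of $Y$ alone, under (H), Section 3 can be skipped. Take a minimising sequence $Z_n$ of variables independent of $\Ac$, and let $Q_n$ be the distribution of $(S,X,Z_n)$. Properties (a) and (b) are then immediate, with $\nu_n$ the distribution of $Z_n$, and the same argument gives $\Vert X-Y\Vert\le\lim\Vert X-Z_n\Vert$.
\end{remark}

\begin{remark}
The inner product was not used. With the cost $|x-y|^p$, Theorem \ref{main} and its proof hold for $X\in L^p$, $1\le p<\infty$.
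\end{remark}

\section{A Case with too Little Randomness}

This section is not needed for Theorem \ref{main}. It settles what happens when $U$ is only independent of $\Ac$. The example adapts the classical Monge problem without a solution, in which a segment is moved onto two parallel segments, \cite[Example 4.9]{V2}.

\begin{proposition}
For every $m\ge2$ there are $(\Omega,\Fc,\Pr)$, $\Ac$, a uniform variable $U$ independent of $\Ac$, and a bounded $X\colon\Omega\to\Rr^m$ that has no best approximation independent of $\Ac$.
\end{proposition}
\begin{proof}
Let $\Omega=(0,1)\times\{-1,0,1\}$, with its Borel sets or their completion. Let the coordinates $U,\xi$ be independent, with $U$ uniform and $\xi$ equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $\Ac$ be generated by $A=\{\xi=0\}$ and the null sets. A variable is independent of $\Ac$ exactly when it has the same distribution given $A$ as given $A^c$. Take $m=2$ and $X=(U,2\xi)$.

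If $Z=(Z_1,Z_2)\in L^2$ is independent of $\Ac$, then $\Er[\one_AZ_2^2]=\Er[\one_{A^c}Z_2^2]$. Therefore
\begin{align*}
\Vert X-Z\Vert^2&=\Vert U-Z_1\Vert^2+\Er\big[\one_{A^c}\big(Z_2^2+(2\xi-Z_2)^2\big)\big]\\
&=1+\Vert U-Z_1\Vert^2+2\,\Er\big[\one_{A^c}(Z_2-\xi)^2\big].
\end{align*}
Choose $Z_1=\lfloor nU\rfloor/n$, with $Z_2=\xi$ on $A^c$ and $Z_2=(-1)^{\lfloor2nU\rfloor}$ on $A$. Given either set, $Z$ is equidistributed on the same $2n$ points, so it is independent of $\Ac$. Also $\Vert X-Z\Vert^2\le1+n^{-2}$. The infimum is thus $1$.

A minimiser would have $Z_1=U$, and $Z_2=\xi$ on $A^c$. Given $A^c$, and hence also given $A$, the variable $Z_2$ would be a symmetric sign independent of $Z_1=U$. But on $A$ every random variable is almost surely a Borel function of $U$, a contradiction. For $m>2$ append zero coordinates to $X$, which only adds $\sum_{i>2}\Vert Z_i\Vert^2$ to the squared distance.
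\end{proof}

On the line one can use comonotonicity, as \cite{DM} points out. Write $q_\mu$ for the left continuous quantile function of $\mu$. For probabilities on $\Rr$ with finite second moments we have the classical formula \cite[Theorem 2.18]{V1}
\begin{equation}\label{quantile}
W^2(\mu,\nu)=\int_0^1|q_\mu(t)-q_\nu(t)|^2\,dt.
\end{equation}
The proof below is a variant of the distributional transform \cite{Ru}. The variable $U$ only has to break ties.

\begin{proposition}
If $m=1$ and there is a uniform variable $U$ independent of $\Ac$, then all the conclusions of Theorem \ref{main} hold.
\end{proposition}
\begin{proof}
Passing to $\Omega\times(0,1)$ does not change $J$, so Theorem \ref{main} shows that barycentres exist. Let $\nu_0$ be any of them. On the original space, let $K$ be the conditional distribution of $(X,U)$ given $\Ac$. With $\preceq$ the lexicographic order on $\Rr\times[0,1]$, define the jointly measurable function
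$$
G(\omega,x,u)=K\big(\omega,\{p\mid p\preceq(x,u)\}\big).
$$
For almost every $\omega$ the marginals of $K$ are $S$ and Lebesgue measure. Fix such an $\omega$, omit it from the notation, and let $F$ be the distribution function of $S$.

For each $x$, the function $G(x,\cdot)$ runs continuously from $F(x-)$ to $F(x)$. So every $t\in(0,1)$ equals $G(p_t)$ for some point $p_t$. Since $G$ is nondecreasing for $\preceq$,
$$
\{G<t\}\subset\{p\mid p\preceq p_t\}\subset\{G\le t\}.
$$
The middle set has measure $t$, so $G$ is uniform under $K$. Moreover $G(x,u)\le F(x)$ gives $q_S(G(x,u))\le x$ for $K$-almost all $(x,u)$. Both sides have distribution $S$, so they agree $K$-almost surely.

By (F1), $V=G(\cdot,X,U)$ is uniform and independent of $\Ac$, and $X=q_S(V)$ almost surely. Then $Y=q_{\nu_0}(V)$ is independent of $\Ac$ and has distribution $\nu_0$. By \eqref{quantile}, $\Vert X-Y\Vert^2=J(\nu_0)$, and Lemma \ref{lower} shows that $Y$ is optimal.
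\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} Agueh, M. and Carlier, G.: Barycenters in the Wasserstein Space, {\em SIAM J. Math. Anal. 43, 2011, 904--924}

\bibitem{BBP} Backhoff-Veraguas, J., Beiglb\"ock, M. and Pammer, G.: Existence, Duality, and Cyclical Monotonicity for Weak Transport Costs, {\em Calc. Var. Partial Differential Equations 58, 2019}

\bibitem{Balder} Balder, E.J.: On ws-Convergence of Product Measures, {\em Math. Oper. Res. 26 (3), 2001, 494--518}

\bibitem{Chzhen} Chzhen, E., Denis, C., Hebiri, M., Oneto, L. and Pontil, M.: Fair Regression with Wasserstein Barycenters, {\em arXiv 2006.07286, 2020}

\bibitem{DM} Delbaen, F. and Majumdar, C.: Approximation with Independent Variables, {\em Front. Math. Finance 2 (2), 2023, 141--149; arXiv 2206.02463}

\bibitem{DM2} Delbaen, F. and Majumdar, C.: Convergence Results for Approximation with Independent Variables, {\em arXiv 2405.19780, 2024}

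\bibitem{Ercan} Ercan, E.: Vector Balancing in Convex Order, {\em arXiv 2609.38228, 2026}

\bibitem{HHT} Hosseini, B., Hsu, A.W. and Taghvaei, A.: Conditional Optimal Transport on Function Spaces, {\em arXiv 2311.05672, 2023}

\bibitem{Kal} Kallenberg, O.: Foundations of Modern Probability, {\em 2nd Ed., Springer, New York, 2002}

\bibitem{Kec} Kechris, A.S.: Classical Descriptive Set Theory, {\em Springer, GTM 156, New York, 1995}

\bibitem{LL} Le Gouic, T. and Loubes, J.-M.: Existence and Consistency of Wasserstein Barycenters, {\em Probab. Theory Related Fields 168, 2017, 901--917}

\bibitem{LLR} Le Gouic, T., Loubes, J.-M. and Rigollet, P.: Projection to Fairness in Statistical Learning, {\em arXiv 2005.11720, 2020}

\bibitem{Ru} R\"uschendorf, L.: On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process, {\em J. Statist. Plann. Inference 139, 2009, 3921--3927}

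\bibitem{V1} Villani, C.: Topics in Optimal Transportation, {\em Amer. Math. Soc., Providence, 2003}

\bibitem{V2} Villani, C.: Optimal Transport, Old and New, {\em Springer, Berlin, 2009}

\end{thebibliography}
\end{document}
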